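# How Many Steps Must a Diffusion Sampler Take at Each Resolution? Matching Bounds for Equal and Direction-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated diffusion sampler can take most of its steps on a few leading principal directions and only some on many. How many of its score evaluations must involve more than $K$ directions? We determine the worst-case answer up to logarithmic factors. The data are arbitrary apart from sub-exponential principal coordinates, the target is Gaussian-smoothed, and the denoisers have polynomially small mean-square error. Let $G_K$ be the sum of the Wiener gains beyond direction $K$. With rates that may depend on direction and time, the answer is $\sqrt{G_K}$ for every spectrum. With equal rates and a power-law spectrum of exponent $\beta>1$, it is $\min\{G_K,\sqrt k\}$ for $K$ up to half the dimension, where $k$ counts the directions above the smoothing level. In each case, one sampler attains the bound for all $K$ at once. The lower bounds hold for every adaptive sampler that queries leading principal subspaces, once these quantities exceed a logarithmic threshold. Direction-dependent rates therefore cannot reduce the worst-case number of steps beyond logarithmic factors, but they can reduce the number of expensive steps quadratically.

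## 1 Introduction

The cost of a diffusion sampler depends on how often it evaluates its network and on how many coordinates each evaluation involves. When the covariance spectrum decays, it is natural to vary the second quantity during sampling. Subspace diffusion starts in a small subspace and enlarges it as the noise decreases (Jing et al., 2022). Cascaded and wavelet models finish a coarse scale first, then generate finer scales conditionally on it (Ho et al., 2022; Guth et al., 2022). In the first design, all coordinates seen by a network share one noise level. In the second, they do not.

Karimian, Mohades and Lederer (2026) studied a single truncation level. For Gaussian data, they showed that the truncation error is governed by the Euclidean norm of the discarded Wiener gains. Their step bound is the same for equal and for direction-dependent rates. They left open whether direction-dependent rates can be strictly better, and which lower bounds hold for non-Gaussian data.

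We address both questions by counting, for every $K$, the evaluations that involve more than $K$ directions. The counts are governed by the sum $G_K$ of the Wiener gains beyond $K$.

**Contributions.** All results are worst-case statements about data with sub-exponential principal coordinates and denoisers with polynomially small mean-square error. The bounds match up to logarithmic factors, above a logarithmic threshold.

- **Direction-dependent rates.** For every spectrum, $\sqrt{G_K}$ evaluations wider than $K$ are necessary. One cascade achieves this for all $K$ (Theorem 1).
- **Equal rates.** Under a power law, the count is $\min\{G_K,\sqrt k\}$, even if a network is available for every truncation level. It becomes $\sqrt k$ if a single gap between available levels beyond $K$ has a logarithmically large total gain (Theorem 2). These lower bounds are our main technical contribution.
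- **End-to-end cost.** We find the optimal total number of coordinates evaluated, for any number of truncation levels. For $1<\beta\le3$, fixed accuracy and large dimension, the whole cascade costs as much as polylogarithmically many of its widest evaluations. With equal rates and polylogarithmically many levels, the cost is larger by a factor $\sqrt k$ (Theorem 3).

**Related work.** Xun and Price (2026) proved that sampling in dimension $d$ needs $\widetilde\Omega(\sqrt d)$ isotropic score evaluations. Chen et al. (2026a) and Wang and Zhang (2026) gave matching samplers. These results charge all evaluations equally. We use the sampler of Chen et al. (2026a) as a subroutine, together with the first-order rejection sampling of Chen et al. (2026b). The cascade itself is a known design. Theorem 1(b) adapts Xun and Price's idea of hiding the size of a random code.

That argument applies to both kinds of rates, so separating them needs a different construction. Ours starts from random linear codes of staggered sizes, which Anari, Gao and Rubinstein (2024) used for lower bounds on parallel sampling. It ties these codes together by threshold secret sharing (Shamir, 1979). The analysis uses leftover hashing (Impagliazzo, Levin and Luby, 1989) and information-spectrum slicing (Han, 2003). Chen and Wang (2026) separate masked diffusion from uniform and Gaussian diffusion, whereas our separation is between two families of Gaussian noise schedules.

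**Organisation.** Section 2 defines the model. Section 3 states the bounds at each resolution, Section 4 gives the total cost, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Problem Setup and Multi-Resolution Samplers

### 2.1 Data model

We work in the principal basis and measure lengths in units of the resolution $\eta$. The target for a data law $q$ is then $q^\eta=q*\mathcal N(0,I_d)$. Fix $\sigma_1\ge\dots\ge\sigma_d>0$ and write

$$
g_i=\frac{\sigma_i^2}{\sigma_i^2+1},\qquad G_K=\sum_{i>K}g_i,\qquad k=\#\{i:\sigma_i\ge1\}.
$$

**Assumption 1 (Data).** The vector $X\sim q$ is centred and has uncorrelated coordinates. For a fixed $B\ge1$ and all $i$ and $t\ge0$,

$$
\mathbb EX_i^2\le\sigma_i^2,\qquad \Pr(|X_i|>B\sigma_it)\le e^{1-t}.
$$

This allows Gaussian data, discrete data and strongly dependent coordinates. No regularity of the score is required. Some results also assume a power law.

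**Assumption 2 (Power-law spectrum).** We have $\sigma_i^2=C_{\rm sp}i^{-\beta}$ with $\beta>1$, and $1\le k\le d/4$.

Under Assumption 2,

$$
G_K\asymp_\beta k\min\{1,(k/K)^{\beta-1}\},\qquad 0\le K\le d/2.\tag{1}
$$

### 2.2 Evaluations and rates

Diffuse the first $K$ coordinates by independent Ornstein–Uhlenbeck processes, whose rates may depend on direction and time. After rescaling each coordinate, the state is

$$
Y=\alpha\circ X_{\le K}+Z,\qquad Z\sim\mathcal N(0,I_K).
$$

Here $\circ$ is the coordinatewise product, and $\alpha\in[0,\infty)^K$ lists the *signal levels*. Equal rates give $\alpha_1=\dots=\alpha_K$. The denoiser is $D_{K,\alpha}(y)=\mathbb E[X_{\le K}\mid Y=y]$, and the score is $\alpha\circ D_{K,\alpha}(y)-y$.

A family of estimates $\widehat D$ is **$\delta$-accurate** if

$$
\mathbb E\|\widehat D_{K,\alpha}(Y)-D_{K,\alpha}(Y)\|^2\le\delta^2\quad\text{for all }K,\alpha .
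$$

An **evaluation of width $K$** returns $\widehat D_{K,\alpha}(y)$ at a chosen $\alpha$ and $y$.

### 2.3 Samplers and their cost

Fix $\varepsilon\in(0,1/2]$ and set

$$
\ell=\lceil\log_2(4d(1+\sigma_1)/\varepsilon)\rceil,\qquad\delta=2^{-A\ell},
$$

where $A$ is any fixed integer above a constant $A_0(B)$. The constants $c,C>0$ depend only on $A$, $B$ and, under Assumption 2, on $\beta$. Tildes hide powers of $\ell$.

**Definition 1.** A *sampler* is a randomised algorithm that chooses evaluations adaptively and outputs a point of $\mathbb R^d$. It is *valid* if its output law is within total variation $\varepsilon$ of $q^\eta$, for every $q$ satisfying Assumption 1 and every $\delta$-accurate family. It is an *equal-rate sampler* if each of its evaluations has $\alpha_1=\dots=\alpha_K$. We write $N(K)$ for its worst-case expected number of evaluations of width greater than $K$.

Thus $N(0)$ counts all evaluations. Other computation is free, and a sampler may revisit widths and signal levels in any order.

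## 3 Sharp Bounds on the Number of Wide Evaluations

### 3.1 Direction-dependent rates

**Theorem 1.** *For every spectrum, the following hold.*

*(a) Sufficiency. There is a valid sampler with $O(\ell)$ fixed widths such that*

$$
N(K)\le C\ell^8\sqrt{1+G_K}\qquad\text{for all }0\le K<d.
$$

*(b) Necessity. Every valid sampler has $N(K)\ge c\sqrt{G_K/\ell}$ whenever $G_K\ge C\ell$.*

The sampler starts a new band of directions each time $G_K$ halves. It generates each band conditionally on the earlier ones, which stay at the target noise level. The hard laws in (b) have covariance exactly $\operatorname{diag}(\sigma_i^2)$.

At $K=0$, an equal-rate sampler of a single width already attains the bound up to logarithms (Lemma 2). No diagonal noise schedule can therefore improve the worst-case total number of steps by more than logarithmic factors.

### 3.2 Equal rates

We say that a width $K'$ *cuts* an interval $T$ of directions if $\min T\le K'<\max T$.

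**Theorem 2.** *Let Assumption 2 hold.*

*(a) Sufficiency. There is a valid equal-rate sampler such that*

$$
N(K)\le C\ell^{10}\bigl(1+\min\{G_K,\sqrt k\}\bigr)\qquad\text{for all }0\le K\le d/2.
$$

*(b) Necessity. If $\min\{G_K,\sqrt k\}\ge C\ell$, then every valid equal-rate sampler has*

$$
N(K)\ge c\min\{G_K,\sqrt k\}/\ell .
$$

*(c) Few widths. Let $\sqrt k\ge C\ell$ and $K\ge2k$. Suppose that a valid equal-rate sampler uses a fixed set of widths, and that some interval $T\subset(K,d]$ with $\sum_{i\in T}g_i\ge C\ell$ is cut by none of them. Then $N(K)\ge c\sqrt k/\ell$.*

For $G_K\le\sqrt k$, equal rates thus need the square of the optimal count. Under (c), they can need $\widetilde\Omega(\sqrt k)$ wide evaluations where the cascade needs only $\widetilde O(1)$.

The hard laws have a decreasing diagonal covariance within a factor $2^\beta$ of the power law. Their leading directions hold about $\sqrt k/\ell$ secrets, which become readable one after another as the noise decreases. Their weak directions hold copies of the secrets, each with an unknown shift. A sampler must learn every shift.

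At a common noise level, almost every secret is in one of two states. Either both it and its copy can be read, so their link adds no information, or the leading directions say nothing about it, so the link is invisible. An accurate denoiser consequently needs to consult at most two shifts per evaluation. In contrast, one evaluation with signal level one on the leading directions and zero on the others reveals all the shifts.

## 4 End-to-End Sampling Cost

Define the *work* of a sampler as the worst-case expected sum of the widths of its evaluations. For a single width, this is the number of steps times the number of retained directions. Put

$$
u=\frac1{\beta-1},\qquad K_*=k^{1+u}.
$$

By (1), $K_*$ is the scale at which $G_K$ falls to order one.

**Theorem 3.** *Let Assumption 2 hold, fix $\varepsilon$, and let $k\to\infty$ with $4K_*\le d\le k^{O(1)}$. The least work of a valid sampler is*

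$$
\widetilde\Theta\bigl(K_*+k^{3/2}\bigr).
$$

*The least work of a valid equal-rate sampler with a fixed set of at most $M\ge1$ widths is*

$$
\widetilde\Theta\Bigl(K_*\bigl(1+\sqrt k\,\min\{M,\sqrt k\}^{-u}\bigr)\Bigr).
$$

| Rates | Number of widths | Optimal work, up to logarithms |
|---|---|---|
| equal | one, or polylogarithmic | $k^{3/2+u}$ |
| equal | unrestricted | $k^{1+u}+k^{3/2+u/2}$ |
| direction-dependent | logarithmic, or unrestricted | $k^{1+u}+k^{3/2}$ |

The first row is what the optimal isotropic sampler gives after a single truncation. A dyadic pyramid of equal-rate networks improves on it by at most logarithmic factors. The cascade saves a factor $\min\{\sqrt k,k^u\}$. With polynomially many widths, equal rates recover this saving if $\beta\le2$, and they cannot if $\beta>2$.

## 5 Discussion and Conclusion

The choice of rates leaves the worst-case number of steps essentially unchanged. It determines how many of those steps must be taken at high resolution.

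**What this means in practice.** The bounds suggest giving each band a number of steps proportional to the square root of its total Wiener gain. They also support training wide networks on inputs whose coarse part is cleaner than their fine part. Equal-rate training guarantees nothing on such inputs, and Theorem 2 shows that a better sampling algorithm cannot compensate for this.

**Scope and limitations.** The results are worst-case, and the logarithmic factors are too large to predict practical step counts. As in Xun and Price (2026), the lower bounds use the freedom of a mean-square accurate network to be wrong on rare inputs. They do not cover samplers that are promised exact scores, or evaluations on subspaces other than the leading principal ones. We do not study the cost of training.

**Further directions.** The cascade freezes finished bands, so its rates vary in time. It remains open how much of the gain survives for constant rates with a bounded ratio, and whether second moments can replace the tail condition.

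## References

- Anari, N., Gao, R. and Rubinstein, A. (2024). Parallel sampling via counting. *STOC*.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L. and Zhang, M. S. (2026a). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026b). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Guth, F., Coste, S., De Bortoli, V. and Mallat, S. (2022). Wavelet score-based generative modeling. *NeurIPS*.
- Han, T. S. (2003). *Information-Spectrum Methods in Information Theory*. Springer.
- Ho, J. et al. (2022). Cascaded diffusion models for high fidelity image generation. *JMLR*.
- Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
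- Jing, B., Corso, G., Berlinghieri, R. and Jaakkola, T. (2022). Subspace diffusion generative models. *ECCV*.
- Karimian, R., Mohades, A. and Lederer, J. (2026). How many directions must a truncated diffusion sampler retain? arXiv:2610.10640.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM*.
- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

# Appendix

Appendix A proves the upper bounds. Appendix B collects the tools for the lower bounds in Appendices C and D. Appendix E proves Theorem 3. Throughout, $\|\sigma\|^2=\sum_i\sigma_i^2\le2^{2\ell}$.

## A Proofs of the Upper Bounds

### A.1 Two reductions

**Lemma 1 (Rounding a signal level).** *Let $\|X\|\le r$ and $\|f\|\le r$. For scalar $\alpha$, put $\mathcal E(\alpha)=\mathbb E\|f(\alpha X+Z)-\mathbb E[X\mid\alpha X+Z]\|^2$. Then $|\mathcal E(\alpha)-\mathcal E(\alpha')|\le4r^3|\alpha-\alpha'|$.*

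*Proof.* The quantity $\mathcal E(\alpha)$ is the squared-error risk of $f$ minus the least risk among functions bounded by $r$. These losses lie in $[0,4r^2]$. The laws of $(X,\alpha X+Z)$ and $(X,\alpha'X+Z)$ are within total variation $r|\alpha-\alpha'|/2$. ∎

**Bounded data.** Let $E$ be the event that $|X_i|\le R\sigma_i$ for all $i$, so that $\Pr(E^c)\le de^{1-R/B}$. Let $D'$ be the denoiser of the law conditioned on $E$. For each width and signal level,

$$
D-D'=\mathbb E\bigl[(X_{\le K}-D'(Y))1_{E^c}\mid Y\bigr].
$$

Jensen's inequality and Cauchy–Schwarz give $\mathbb E\|D-D'\|^2\le CR^2\|\sigma\|^2\Pr(E^c)^{1/2}$. Taking $R$ to be a large multiple of $A\ell$ makes this at most $\delta^2$, and makes $\Pr(E^c)\le\varepsilon/4$.

The projection of $\widehat D$ onto the box is then $3\delta$-accurate for the conditioned law. At a cost of $\varepsilon/4$, we assume for the rest of this appendix that $X$ and $\widehat D$ lie in the box and that $\widehat D$ is $3\delta$-accurate.

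### A.2 Generating one band

We use Theorem 1.1 of Chen et al. (2026a). The following is its rescaled form, with their trade-off parameter set to $n_*^{-1/2}$.

> Let $\pi$ be supported in the centred ball of radius $r$ in $\mathbb R^n$. Let $n_*\in[1,n]$ be a known upper bound on $\min\{n,\inf_{\varrho>0}[\log\mathcal N(\operatorname{supp}\pi,\varrho)+\varrho^2]\}$, where $\mathcal N$ denotes the covering number. Let $\bar\ell=C\log(2n(2+r)/\varepsilon')$. Suppose that denoisers with mean-square errors $\mathcal E(\alpha)$ are given for $0<\alpha\le1$. Then a sampler with at most $2\sqrt{n_*}\,\bar\ell^6$ evaluations reaches $\pi*\mathcal N(0,I_n)$ within total variation $\varepsilon'+n_*^{1/4}\bar\ell^3\sup_\alpha\alpha\,\mathcal E(\alpha)^{1/2}$.

Let $Y=X+Z$. A *step* for a band $I=(K,K']$ receives $y\in\mathbb R^K$ and approximates the law of $Y_I$ given $Y_{\le K}=y$. Its *error* is the total-variation error averaged over the true law of $y$. The error of a composition of steps is at most the sum of their errors.

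**Lemma 2 (Any band).** *There is a step of error at most $\varepsilon/(4d)$ that uses $C\ell^7(1+\sum_{i\in I}g_i)^{1/2}$ evaluations of width $K'$. If $K=0$, it uses equal rates.*

*Proof.* Apply the cited theorem to the law $\pi_y$ of $X_I$ given $Y_{\le K}=y$, with $r=R\|\sigma\|$ and $\varepsilon'=\varepsilon/(8d)$. Cover the box by rounding coordinates with $\sigma_i\ge1$ to integers and replacing the others by zero. This shows that we can take $n_*\le1+C\ell^2\sum_{i\in I}g_i$.

The denoiser of $\pi_y$ is the $I$-part of $D_{K',(1,\dots,1,\alpha,\dots,\alpha)}(y,\cdot)$. Supply its estimate at the nearest point of the grid $\{\delta,2\delta,\dots,1\}$. Bounding the maximum over the grid by the sum and using Lemma 1 gives

$$
\mathbb E_y\sup_{\alpha\le1}\mathcal E_y(\alpha)\le\delta^{-1}\cdot9\delta^2+4r^3\delta .
$$

For $A\ge A_0$, the resulting contribution to the error is at most $\varepsilon/(8d)$. ∎

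The next step is the first-order rejection sampler of Chen et al. (2026b), used to add directions at a fixed noise level.

**Lemma 3 (Thin bands).** *Let $r^2=c/\ell$ with $c$ small. If $R^2\sum_{i\in I}\sigma_i^2\le r^2$, there is a step of error at most $\varepsilon/(4d)$ with $O(1)$ expected evaluations. They have width $K'$ and all signal levels equal to one.*

*Proof.* Fix $y$, and let $\phi$ be the standard Gaussian law on $\mathbb R^I$. The desired density with respect to $\phi$ is

$$
\Lambda(z)=\mathbb E\bigl[e^{\langle z,X_I\rangle-\|X_I\|^2/2}\mid Y_{\le K}=y\bigr].
$$

The gradient of $\log\Lambda$ is the $I$-part $D(z)$ of the denoiser at $(y,z)$. Both $D$ and its estimate $\widehat D$ have norm at most $r$.

Given $z$, draw $z'\sim\phi$ and $\theta$ uniform on $[0,\pi/2]$. Set

$$
v=z\sin\theta+z'\cos\theta,\qquad v'=z\cos\theta-z'\sin\theta,\qquad W=\tfrac\pi2\langle v',D(v)\rangle .
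$$

Then $w(z):=\mathbb E[W\mid z]=\log\Lambda(z)-\mathbb E_\phi\log\Lambda$. Define $\widehat W$ by replacing $D$ with $\widehat D$ and clipping to $[-1,1]$, and let $\widehat w(z)=\mathbb E[\widehat W\mid z]$.

Propose $z\sim\phi$ and draw a Poisson(2) number of conditionally independent copies of $\widehat W$. Accept with probability $\prod_j(1+\widehat W_j)/2$, and repeat until acceptance. Given $z$, the acceptance probability is $e^{\widehat w(z)-1}\ge e^{-2}$. The expected cost is therefore bounded, and the output law is proportional to $e^{\widehat w}\phi$.

Since $w$ is centred and $r$-Lipschitz, $\mathbb E_\phi e^w\ge1$ and $\mathbb E_\phi e^{2w}\le e^{2r^2}$. The error given $y$ is thus at most

$$
\mathbb E_\phi|e^{\widehat w}-e^w|\le C\|\widehat w-w\|_{L^2(\phi)}.
$$

For $z\sim\phi$, the vectors $v,v'$ are independent standard Gaussians. Hence

$$
\|\widehat w-w\|_{L^2(\phi)}^2\le C\,\mathbb E_\phi\|\widehat D-D\|^2+Ce^{-1/(6r^2)} .
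$$

Jensen's inequality gives $\mathbb E_\phi\Lambda^{-1}\le e^{r^2}$. By Cauchy–Schwarz and boundedness,

$$
\mathbb E_\phi\|\widehat D-D\|^2\le C\bigl(\mathbb E_\phi\Lambda\|\widehat D-D\|^2\bigr)^{1/2}.
$$

The expectation on the right averages over $y$ to at most $9\delta^2$. The error of the step is at most $C(\delta^{1/2}+e^{-1/(12r^2)})\le\varepsilon/(4d)$. ∎

### A.3 Proofs of Theorems 1(a) and 2(a)

Both samplers compose at most $d$ steps. Including the reduction to bounded data, their total error is at most $\varepsilon/2$.

For Theorem 1(a), end a band at $d$ and, for each integer $j\ge0$, at the smallest $K$ with $G_K\le2^j$. There are $O(\ell)$ bands. Each band that ends beyond $K$ has total gain at most $2(1+G_K)$. Apply Lemma 2 to every band.

For Theorem 2(a), take $r$ from Lemma 3. Let $K^\circ$ be the first $K$ with $G_K\le\sqrt k$ and $R^2\sigma_{K+1}^2\le r^2/2$, or $d$ if there is none. Generate $(0,K^\circ]$ by Lemma 2, using $C\ell^7\sqrt k$ evaluations.

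These evaluations count towards $N(K)$ only if $K<K^\circ$. In that case either $G_K>\sqrt k$ or $K\le Ck\ell^{3/\beta}$, and in the latter case (1) gives $G_K\ge ck\ell^{-3}$. In both cases the count is within the claimed bound.

Split the remaining directions into bands with $r^2/2\le R^2\sum_{i\in I}\sigma_i^2\le r^2$, allowing the last to be smaller, and apply Lemma 3. At most $C\ell^3(1+\min\{G_K,\sqrt k\})$ of these bands end beyond $K$. ∎

## B Tools for the Lower Bounds

Let $\Delta=C_1\ell$ for a large integer $C_1$. The hypotheses of the lower bounds ensure that $\Delta\le d$. We call a quantity *negligible* if it is at most $2^{C\ell-\Delta/2}$ with $C$ independent of $C_1$.

All hard laws have the form $X_i=s_i(-1)^{x_i}$, with bits $x_i\in\mathbb F_2$ and $s_i\le\sigma_i$. They satisfy Assumption 1 if the bits are uniform and pairwise independent.

Consider $n$ coordinates. Write $Y_i=(-1)^{x_i}(\gamma_i+Z_i')$, where $\gamma_i=\alpha_is_i$ and $Z'$ is standard Gaussian and independent of $x$. Let $\bar y$ be the vector of sign bits of $Y$, and let $e=x+\bar y$ be the *error pattern*. The pair $(e,|Y|)$ is a function of $Z'$, so it is independent of $x$. For any pattern $e'$, define

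$$
S(e')=\bigl\lfloor-\log_2\Pr\bigl(e=e'\bigm||Y|\bigr)\bigr\rfloor,\qquad S=S(e).
$$

Let $\iota(\gamma)$ be the mutual information, in bits, between a uniform sign and its observation at amplitude $\gamma$ in unit Gaussian noise. This function is continuous and increasing, and $\iota(\gamma)\asymp\min\{\gamma^2,1\}$.

**Lemma 4.** *Put $\mathcal I=\sum_i\iota(\gamma_i)$.*

*(a) For an integer $t$, at most $2^t$ patterns have $S(e')<t$.*

*(b) Except with negligible probability, every atom of the law of $e$ given $(|Y|,S)$ is at most $2^{\Delta-S}$.*

*(c) Except with negligible probability, $|S-(n-\mathcal I)|\le C(\sqrt{\mathcal I\Delta}+\Delta)$, with $C$ absolute.*

*Proof.* For (a), each such pattern has probability greater than $2^{-t}$.

For (b), condition on $|Y|$. We have $\Pr(S\ge n+\Delta)\le2^{-\Delta}$. Hence $S$ takes a value of probability below $2^{-\Delta}$ with probability at most $(n+\Delta+1)2^{-\Delta}$. Conditioning on any other value multiplies atoms by at most $2^\Delta$.

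For (c), $S$ is the integer part of a sum of independent terms $\log_2(1+e^{-2\gamma_i(\gamma_i+Z_i')})$, with means $1-\iota(\gamma_i)$. Each term is $O(\gamma_i)$-Lipschitz in $Z_i'$. It is also nonnegative, and two raised to it has mean two. Use the first fact for $\gamma_i\le1$ and the second for $\gamma_i>1$. The centred log-moment generating function of each term is then at most $C\theta^2\min\{\gamma_i^2,1\}$ for $|\theta|\le c$. Bernstein's inequality applies. ∎

**Lemma 5 (Hashing).** *Let $e_b$ be independent binary vectors with atoms at most $p_b$. Let $H_b$ be independent uniform binary matrices, independent of the $e_b$, and let $\mathcal C$ be a fixed subspace. Given the matrices, let $\tau$ be the total-variation distance of $(H_be_b)_b\bmod\mathcal C$ from uniform. Then*

$$
(\mathbb E\tau)^2\le\sum_{0\ne\xi\in\mathcal C^\perp}\ \prod_{b:\xi_b\ne0}p_b .
$$

*Proof.* By Cauchy–Schwarz and Parseval, $\tau^2$ is at most the sum of the squared Fourier coefficients at nonzero $\xi\in\mathcal C^\perp$. These coefficients factor over $b$. If $\xi_b\ne0$, then $H_b^\top\xi_b$ is uniform. The expected square of that factor is therefore the collision probability of $e_b$, which is at most $p_b$. ∎

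**Lemma 6 (Discarding information).** *Let $|F|\le1$, and let $\widetilde V$ be conditionally independent of $F$ given $W$. If $(W,F,V)$ and $(W,F,\widetilde V)$ are within total variation $\tau$, then*

$$
\mathbb E\bigl(\mathbb E[F\mid W,V]-\mathbb E[F\mid W]\bigr)^2\le8\tau .
$$

*Proof.* Call the difference $\psi(W,V)$. The left side equals $\mathbb E[\psi(W,V)(F-\mathbb E[F\mid W])]$. The integrand lies in $[-4,4]$, and its mean vanishes when $V$ is replaced by $\widetilde V$. ∎

## C Proof of Theorem 1(b)

**The laws.** Take $s_i=\sigma_i$ and $n=d-K$. Extend each queried $\alpha$ by zeros, and put $\mathcal I(\alpha)=\sum_{i>K}\iota(\alpha_i\sigma_i)$. Let $\mathcal I_1=\mathcal I(1,\dots,1)$, so that $\mathcal I_1\asymp G_K$.

Draw a uniform integer $\rho\in[\mathcal I_1/4,\mathcal I_1/2]$ and set $r=n-\rho$. Draw a uniform $r\times n$ binary matrix $H$ and a uniform $a\in\mathbb F_2^r$. Let $q_0$ have independent uniform bits, and let $q$ be $q_0$ conditioned on $Hx_{>K}=a$.

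Except with probability $(n^2+1)2^{-\rho}$, the matrix $H$ is surjective and its row span contains no vector of weight one or two. Call such matrices good. For a good matrix, $q$ satisfies Assumption 1.

Let $w$ be a large multiple of $\sqrt{\mathcal I_1\Delta}$. Since $G_K\ge C\ell$, we may assume that $w\le\mathcal I_1/4$. Call $y$ *explained* if $H(\bar y+e')=a$ for some $e'$ with $S(e')<r-\Delta$. Coordinates with $\alpha_i=0$ do not affect this property. By Lemma 4(a), a fixed $y$ is explained with probability at most $2^{-\Delta}$ over $a$.

**The estimates.** Let $D^0$ and $D$ be the denoisers of $q_0$ and $q$. They coincide at widths up to $K$. At larger widths there are three cases.

1. If $\mathcal I(\alpha)\ge\rho+w$, return $D(y)$ when $y$ is explained and $D^0(y)$ otherwise. By Lemma 4(c), the true error pattern explains $Y$ except with negligible probability. This estimate is therefore $\delta$-accurate.

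2. If $\mathcal I(\alpha)\le\rho-w$, return $D^0$ when it is $\delta$-accurate at this width and signal level, and $D$ otherwise.

3. In the remaining case, return $D$.

In case 2, $D^0$ is usually accurate. Fix $i>K$ and apply Lemma 4 to the other $n-1$ coordinates. Except with negligible probability, they have $S\ge r+2\Delta$ and conditional atoms at most $2^{-r-\Delta}$.

By Lemma 5, under $q_0$ the vector $Hx_{>K}=H\bar y+He$ is negligibly close to uniform given $(Y,X_i)$, on average over $H$. By Lemma 6, the mean-square error of $D^0$ is negligible on average over good $H$ and $a$. Markov's inequality bounds the probability that it exceeds $\delta^2$ by $1/d$.

**The count.** Run a valid sampler on $(q_0,D^0)$. Its queries and output are independent of $(\rho,H,a)$. For each query wider than $K$, the probability that $H$ is good and the reply for $q$ differs is at most

$$
Cw/\mathcal I_1+1/d+2^{-\Delta}\le C\sqrt{\ell/G_K}.
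$$

At signal levels $(1,\dots,1)$, the output of this run is explained with negligible probability. A draw from $q^\eta$ is explained except with negligible probability. Since $\varepsilon\le1/2$, the runs on $q_0$ and $q$ with the same random seed must differ with probability at least $1/4$. A union bound gives $N(K)\ge c\sqrt{G_K/\ell}$. ∎

## D Proof of Theorem 2(b) and (c)

We may assume that $K\ge2k$, because $N$ is nonincreasing and $G_{2k}\asymp k$.

### D.1 The construction

Set $s_i=\sigma_{2k}$ for $k<i\le2k$, and $s_i=\sigma_i$ otherwise. Put $\iota_1=\iota(\sigma_{2k})$, and define $\alpha_0$ by $\iota(\alpha_0\sigma_{2k})=\iota_1/8$. Both are bounded below by positive constants. For a large integer $C_2$, let

$$
m=24\Delta,\qquad P=\bigl\lfloor\sqrt{k/C_2}\,/m\bigr\rfloor,\qquad L=Pm,\qquad n=C_2L .
$$

Then $P\ge1$, $P\asymp\sqrt k/\ell$ and $Ln\le k$.

**Blocks.** Choose $L$ disjoint blocks of $n$ coordinates in $(k,2k]$. For $b=1,\dots,L$, let

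$$
r_b=\lceil n(1-\iota_1/2)\rceil+b .
$$

We take $C_2$ large enough that $r_b+P\Delta\le n(1-\iota_1/4)$, and that both $\Delta$ and the deviation in Lemma 4(c) are at most $n\iota_1/16$.

Let $H_b$ be independent uniform binary matrices of size $(r_b+P\Delta)\times n$. Except with negligible probability, they are all good in the sense of Appendix C. Below, we condition on the matrices and average all bounds over them, discarding the exceptional event.

Identify $\mathbb F_2^\Delta$ with a field $\mathbb F$, and choose distinct nonzero points $z_1,\dots,z_L\in\mathbb F$. To generate the blocks, first draw independent uniform polynomials $f_1,\dots,f_P$ over $\mathbb F$ with $\deg f_j<jm$. Then draw the bits $x_b$ of each block independently and uniformly from the solutions of

$$
H_bx_b=h_b:=\bigl(0^{r_b},f_1(z_b),\dots,f_P(z_b)\bigr).
$$

The secrets are the values $f_j(0)$.

**Copies.** Let $T_1,\dots,T_Q$, with $Q\le P$, be disjoint intervals in $(K,d]$. Suppose that each has energy $E_p=\sum_{i\in T_p}\sigma_i^2\ge C_3\Delta$, for a large constant $C_3$. The interval $T_p$ encodes a message $\mu_p\in\mathbb F_2^\Delta$ through $x_i=\langle v_i,\mu_p\rangle$. We choose the $v_i$ distinct and nonzero, with

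$$
\sum_{i\in T_p}\sigma_i^2\,1\{\langle v_i,\mu\rangle=1\}\ge E_p/4\qquad\text{for all }\mu\ne0 .
$$

Such vectors exist. Since $\sigma_i\le1$, Hoeffding's inequality shows that random vectors fail with probability at most $2^\Delta e^{-E_p/8}+d^22^{-\Delta}<1$.

If all of $T_p$ is observed at a level $\alpha\ge\alpha_0$, nearest-codeword decoding recovers $\mu_p$ except with probability $2^\Delta e^{-\alpha_0^2E_p/8}\le2^{-\Delta}$.

**The laws.** Under the reference law $q_0$, the messages and all remaining bits are uniform, mutually independent and independent of the blocks and polynomials. Given distinct indices $j_1,\dots,j_Q\le P$, put

$$
V_p=\mu_p-f_{j_p}(0).
$$

The vector $V$ is uniform on $\mathbb F^Q$. The hard law $q_a$ is $q_0$ conditioned on $V=a$.

Under $q_a$, any two bits of one block are uniform given the polynomials, and distinct blocks are conditionally independent. The messages are independent and uniform. All bits are therefore uniform and pairwise independent, so $q_a$ satisfies Assumption 1. Its first $K$ coordinates have the same law as under $q_0$.

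### D.2 What one evaluation can reveal

Fix a width $K'>K$ and a common signal level $\alpha$, and work under $q_0$. Let $e_b$ and $S_b$ be the quantities of Appendix B for block $b$. The $S_b$ are independent and identically distributed. Define

$$
u_b=S_b-r_b,\qquad J=\min\bigl\{j\ge0:\#\{b:u_b<(j-1)\Delta\}<(j+1)m\bigr\}.
$$

Since $L=Pm$, we have $J\le P$.

**Lemma 7 (Early secrets can be read).** *There is a decoder that uses only $Y$ and the matrices and, except with negligible probability, returns $J$ and $f_1,\dots,f_J$. Except with negligible probability, $J=P$ if $\alpha=1$, and $J=0$ if $\alpha\le\alpha_0$.*

*Proof.* At stage $j=0,\dots,P-1$, the decoder knows $f_1,\dots,f_j$. It therefore knows the first $r_b+j\Delta$ bits of $H_be_b=H_b\bar y_b+h_b$. In each block, it searches for a pattern $e'$ that gives these bits and has $S(e')<r_b+(j-1)\Delta$.

If it finds one in at least $(j+1)m$ blocks, it sets $x_b=\bar y_b+e'$ in those blocks and interpolates $f_{j+1}$. Otherwise it stops and returns $j$. If it completes every stage, it returns $P$. Ties and inconsistencies are resolved by a fixed rule.

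By Lemma 4(a), the probability that some $e'\ne e_b$ passes one of these tests is at most $LP2^{-\Delta}$. Outside this event, a pattern is found exactly when $u_b<(j-1)\Delta$, and the decoder is correct.

Finally, apply Lemma 4(c). At $\alpha=1$, it gives $S_b\le n(1-15\iota_1/16)<r_b-\Delta$ for all $b$. At $\alpha\le\alpha_0$, it gives $S_b\ge n(1-3\iota_1/16)\ge r_b$ for all $b$. ∎

**Lemma 8 (Late secrets are invisible).** *Fix a block $b_0$. Consider the joint law of*

$$
Y,\quad x_{b_0},\quad\text{all bits outside the blocks},\quad J,\quad(f_j)_{j\le J+1},\quad(f_j(0))_{j\ge J+2}.
$$

*Replacing the last group by fresh uniform elements of $\mathbb F$ changes this law negligibly in total variation.*

*Proof.* **Spacing.** Consider an interval of $t$ integers. The $S_b$ are identically distributed and the $r_b$ are distinct integers, so the expected number of $u_b$ in the interval is at most $t$. By independence, this count $\nu$ satisfies $\mathbb E2^\nu\le e^t$. Hence $\Pr(\nu\ge2t+\Delta)\le2^{-\Delta}(e/4)^t$.

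Sum over $t\ge1$ and over the $P+1$ left endpoints $(j-1)\Delta$. Except with negligible probability,

$$
\#\{b:(J-1)\Delta\le u_b<(J-1)\Delta+t\}<2t+\Delta\qquad\text{for all }t\ge1.\tag{2}
$$

Condition on $|Y|$ and on all the $S_b$. We may assume that (2) holds and that the conclusion of Lemma 4(b) holds in every block. The $e_b$ remain independent of each other, of the matrices and of the polynomials. The integer $J$ is now fixed, and so is the set

$$
\mathcal B=\{b:u_b<(J+10)\Delta\}\cup\{b_0\}.
$$

By the definition of $J$ and by (2) with $t=11\Delta$,

$$
|\mathcal B|\le(J+1)m+23\Delta<(J+2)m.\tag{3}
$$

Let $\mathcal T$ be any set of $t$ blocks outside $\mathcal B$. Its $p$-th smallest $u_b$ is at least $(J+10)\Delta$. By (2), it is also at least $(J-2)\Delta+p/2$. Averaging these two bounds and summing over $p$ gives

$$
\sum_{b\in\mathcal T}u_b\ge t(J+4)\Delta+t^2/8.\tag{4}
$$

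**Hashing.** Consider the tuples of polynomials in which $f_j=0$ for $j\le J+1$, and in which every other $f_j$ vanishes at $0$ and at $z_b$ for all $b\in\mathcal B$. Let $\mathcal C$ be the binary subspace of the vectors $(h_b)_{b\notin\mathcal B}$ that they produce. It is a direct sum over $j$.

We count the $\xi\in\mathcal C^\perp$ whose nonzero blocks form a given set $\mathcal T$ of size $t$. Suppose that $j\ge J+2$ and $jm\ge|\mathcal B|+1+t$. By interpolation, $f_j$ can take arbitrary values on $\mathcal T$, so the part of $\xi$ belonging to $f_j$ is zero. By (3), at most $J+2+t/m$ indices $j$ remain. The number of such $\xi$ is therefore at most

$$
2^{\sum_{b\in\mathcal T}r_b+t\Delta(J+2+t/m)} .
$$

Apply Lemma 5 with $p_b=2^{\Delta-S_b}$. By (4) and $m=24\Delta$, the set $\mathcal T$ contributes at most

$$
2^{-\sum_{b\in\mathcal T}u_b+t\Delta(J+3)+t^2/24}\le2^{-t\Delta}.
$$

The sum over nonempty $\mathcal T$ is at most $(1+2^{-\Delta})^L-1\le2L2^{-\Delta}$. Thus $(H_be_b)_{b\notin\mathcal B}$ is negligibly close to uniform modulo $\mathcal C$.

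**Conclusion.** Let $\Theta_1$ consist of $(f_j)_{j\le J+1}$ and $(h_b)_{b\in\mathcal B}$, and let $\Theta_2=(f_j(0))_{j\ge J+2}$. By (3) and interpolation, $\Theta_2$ is uniform and independent of $\Theta_1$.

Given both, $(h_b)_{b\notin\mathcal B}$ is uniform on a coset of $\mathcal C$. Hence $\omega=(h_b+H_be_b)_{b\notin\mathcal B}$ is negligibly close to a uniform vector independent of $(\Theta_1,\Theta_2)$.

For $b\notin\mathcal B$, given the polynomials and the error patterns, $\bar y_b$ is uniform on $H_b^{-1}(\omega_b)$. For $b\in\mathcal B$, the pair $(x_b,\bar y_b)$ is generated from $h_b$ by independent randomness. Thus every listed variable except $\Theta_2$ is generated from $(\Theta_1,\omega)$ by independent randomness. This proves the claim. ∎

Let $\widehat J(y)$ be the integer returned by the decoder. Let $\mathcal P(y)$ contain the index $p$ with $j_p=\widehat J(y)+1$ and the index $p$ for which $K'$ cuts $T_p$, when these exist. Then $|\mathcal P(y)|\le2$. Define

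$$
\widehat D_a(y)=\mathbb E_{q_0}\bigl[X_{\le K'}\bigm|Y=y,\ V_p=a_p\text{ for }p\in\mathcal P(y)\bigr].\tag{5}
$$

**Lemma 9 (Two shifts suffice).** *On average over uniform $a$, the mean-square error of (5) as an estimate of the denoiser of $q_a$ is negligible.*

*Proof.* The true denoiser is $\mathbb E_{q_0}[X_{\le K'}\mid Y,V=a]$. Fix $i\le K'$, and let $b_0$ be its block if it has one. We apply Lemma 6 with $F=X_i/s_i$ and $W=(Y,V_{\mathcal P(Y)})$. By Lemma 7, $\widehat J=J$ except with negligible probability. We simulate each remaining $V_p$ as follows.

- If $T_p$ lies beyond $K'$, replace $V_p$ by a fresh uniform element. This is exact, because $\mu_p$ is independent of all the other variables involved.
- If $T_p$ is fully observed and $j_p\ge\widehat J+2$, do the same. By Lemma 8, these replacements jointly change the law negligibly.
- If $T_p$ is fully observed and $j_p\le\widehat J$, use the values of $\mu_p$ and $f_{j_p}(0)$ decoded from $Y$. For $\alpha\ge\alpha_0$, they are wrong with negligible probability. For $\alpha<\alpha_0$, this case itself has negligible probability, by Lemma 7.

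The simulated values depend only on $W$ and fresh randomness. Apply Lemma 6 and sum over $i$. ∎

### D.3 Counting evaluations

**Accuracy at all signal levels.** At widths up to $K$, return the exact denoiser of $q_0$. At larger widths and $\alpha\ge2^{(\beta+A+2)\ell}$, return $(s_i\operatorname{sign}y_i)_i$. This is $\delta$-accurate, because $s_i\ge d^{-\beta/2}$.

For smaller $\alpha$, return (5) at the nearest point of a grid of spacing $\delta^2/(8\|\sigma\|^3)$. There are $2^{O(\ell)}$ pairs of a width and a grid point, with an exponent that does not depend on $C_1$. For large $C_1$, Lemma 9 and Markov's inequality show that, with probability at least $0.99$, the matrices are good and all these mean-square errors are at most $\delta^2/2$.

Call this event $\mathcal G$. On $\mathcal G$, Lemma 1 gives $\delta$-accuracy at every common signal level. Unequal levels are never queried, and we use the exact denoiser there.

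**A test.** Decode an output at $\alpha=1$. Say that it *passes* if all $P$ polynomials are returned and the decoded values satisfy $\mu_p-f_{j_p}(0)=a_p$ for every $p$. By Lemma 7, a draw from $q_a^\eta$ passes with average probability at least $0.99$. For a valid sampler, therefore,

$$
\Pr(\mathcal G\text{ holds and the output passes})\ge0.48.\tag{6}
$$

**Part (b).** Since $g_i\le\sigma_i^2\le1$ beyond $K$, we can choose

$$
Q=\min\{P,\lfloor G_K/(C_3\Delta+1)\rfloor\}\ge c\min\{\sqrt k,G_K\}/\ell
$$

intervals. Set $j_p=p$, and condition on the matrices and the sampler's random seed. Each evaluation wider than $K$ reads at most two entries of $a$, at positions determined by the query. Other evaluations read none.

If the sampler stops after fewer than $Q/2$ wide evaluations, some entry is unread and still uniform. Its output then passes with probability at most $2^{-\Delta}$. By (6),

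$$
N(K)\ge(0.48-2^{-\Delta})\,Q/2 .
$$

**Part (c).** Take $Q=1$ and $T_1=T$, and draw $j_1$ uniformly from $\{1,\dots,P\}$. No available width cuts $T$. Hence (5) equals the denoiser of $q_0$ unless $\widehat J(y)+1=j_1$.

Consider the run in which (5) is always replaced by the denoiser of $q_0$. This run is independent of $(j_1,a_1)$. Its first $\lfloor P/4\rfloor$ wide queries hit $j_1$ with probability at most $1/4$, and its output passes with probability at most $2^{-\Delta}$. The actual run agrees with it until the first hit. By (6),

$$
N(K)\ge(0.48-1/4-2^{-\Delta})\,P/4\ge c\sqrt k/\ell .\qquad∎
$$

## E Proof of Theorem 3

**Upper bounds.** Stop at width $d'=\min\{d,\lceil C_\varepsilon K_*\rceil\}$, and fill the remaining directions with standard Gaussian noise. By convexity, the Kullback–Leibler cost of this replacement is at most $\frac12\sum_{i>d'}\sigma_i^2$. For large $C_\varepsilon$, Pinsker's inequality bounds the added error by $\varepsilon/2$.

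The work is at most $\sum_{K<d'}N(K)$. For the cascade, Theorem 1(a) and (1) bound this by $\widetilde O(k^{3/2}+K_*)$.

For equal rates, put $M'=\min\{M,\sqrt k\}$. If $M'\le C\ell^3$, apply Lemma 2 to $(0,d']$. Otherwise, end the first band at the first $K^\circ$ with $G_{K^\circ}\le M'/(C\ell^3)$, or at $d'$ if that comes earlier, and continue with thin bands. For large $k$, each later direction has $R^2\sigma_i^2\le r^2/2$, as required in Appendix A.3.

This uses at most $M$ widths, and $K^\circ=\widetilde O(K_*M'^{-u})$. The first band costs $\widetilde O(\sqrt k\,K^\circ)$. By (1), the thin bands cost $\widetilde O(M'K^\circ+K_*)$. Since $M'\le\sqrt k$, the stated bound follows.

**Lower bounds.** For every $K$, the work is at least $K\,N(K)$. Theorem 1(b) gives $\widetilde\Omega(k^{3/2})$ at $K=k$. It gives $\widetilde\Omega(K_*)$ at the largest $K$ with $G_K\ge C\ell$.

For equal rates, apply Theorem 2(b) at a $K$ with $G_K\asymp\sqrt k$. This gives $\widetilde\Omega(\sqrt k\,K_*k^{-u/2})$ and settles the case $M\ge\sqrt k$.

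For $M<\sqrt k$, take the largest $K$ with $G_K\ge C(M+1)\ell$. Then $K\ge2k$ and $K=\widetilde\Omega(K_*M^{-u})$. The available widths divide $(K,d]$ into at most $M+1$ intervals, so one of them has total gain at least $C\ell$. Theorem 2(c) gives work $\widetilde\Omega(\sqrt k\,K_*M^{-u})$. ∎
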